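# Finding Goldstein Stationary Points via Quantum Nested Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the quantum query complexity of nonsmooth nonconvex stochastic optimization. For $G$-Lipschitz losses on $\mathbb R^d$ with initial gap $\Delta\ge G\delta$, finding a $(\delta,\epsilon)$-Goldstein stationary point takes
$$\widetilde\Theta\Big(\frac{G\Delta}{\delta\epsilon^{2}}\min\Big\{\sqrt d,\ \frac G\epsilon\Big\}\Big)$$
queries, provided that $d$ and $G/\epsilon$ are at least polylogarithmic. The complexity is the same for stochastic function values and for stochastic gradients. Our $\widetilde O(d^{1/2}\delta^{-1}\epsilon^{-2})$ upper bound improves the $\widetilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ bound of Liu et al. (2024), and answers their questions on dimension dependence and on first-order quantum methods. The algorithm keeps a nested family of momenta and updates them so that the error of quantum mean estimation acts as thermal noise at a single temperature. For objectives with a Lipschitz Hessian, it finds an $\epsilon$-stationary point with $\widetilde O(d^{1/2}\epsilon^{-5/2})$ queries, which is near-optimal when $d\lesssim\epsilon^{-2}$.

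## 1 Introduction

We consider the stochastic optimization problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\xi[f(x;\xi)],\tag{1.1}$$
where each $f(\cdot;\xi)$ is Lipschitz but need not be convex or differentiable. Training a ReLU network is the standard motivation. One cannot efficiently find a point with a small subgradient for such objectives, or even a point close to one (Zhang et al., 2020; Kornowski and Shamir, 2022). The usual goal is therefore a $(\delta,\epsilon)$-Goldstein stationary point: a point $x$ such that some convex combination of subgradients taken within distance $\delta$ of $x$ has norm at most $\epsilon$.

Classical algorithms reach this goal with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients (Cutkosky et al., 2023) or $O(d\delta^{-1}\epsilon^{-3})$ stochastic function values (Kornowski and Shamir, 2024). Liu et al. (2024) showed that quantum access improves the dependence on $\epsilon$, with an algorithm that uses $\widetilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ value queries. They left open whether the dependence on $d$ can be reduced and whether there are efficient first-order quantum methods.

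There is a natural target for both questions. An algorithm may have to cross $\Delta/(\delta\epsilon)$ balls of radius $\delta$, and estimating one gradient to accuracy $\epsilon$ costs about $\sqrt dG/\epsilon$ quantum queries. Attaining the product of these numbers means following an adaptive trajectory across a whole ball for the price of one gradient estimate. We show that this is possible and that it cannot be improved. Our contributions are the following.

- We give an algorithm, Quantum Nested Momentum (QNM), that finds a $(\delta,\epsilon)$-stationary point with $\widetilde O(\sqrt d\,G(\Delta+G\delta)/(\delta\epsilon^2))$ queries to either oracle. This improves the bound of Liu et al. (2024) by a factor of $d(G/\epsilon)^{1/3}$.
- We show that $O(G^2(\Delta+G\delta)/(\delta\epsilon^3))$ quantum value queries suffice in every dimension.
- We prove a lower bound that matches the smaller of these two bounds up to logarithmic factors. It holds even when each query returns both a value and a gradient.
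- For objectives with a Lipschitz Hessian, we obtain matching bounds of order $\sqrt d\,\epsilon^{-5/2}$ for finding a point with a small gradient when $d\lesssim\epsilon^{-2}$.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithms. Section 5 states the results for Lipschitz objectives, Section 6 treats Lipschitz Hessians, and Section 7 concludes. All proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for higher derivatives. We write $\log$ for the base-two logarithm and $\ln$ for the natural one. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors that are polylogarithmic in the problem parameters. Total variation distance is abbreviated TV, and KL is relative entropy in nats. Throughout, $Z$ is uniform on the unit ball of $\mathbb R^d$.

## 2 Related Work

**Nonsmooth nonconvex optimization.** Zhang et al. (2020) gave the first dimension-free guarantees for the stationarity notion of Goldstein (1977). Cutkosky et al. (2023) obtained the optimal classical dimension-free rate $\delta^{-1}\epsilon^{-3}$, and Kornowski (2026) showed that this rate is necessary even with exact gradients. Gradient-free methods were developed by Lin et al. (2022), Chen et al. (2023) and Kornowski and Shamir (2024).

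**Quantum stochastic optimization.** Multivariate quantum mean estimation (Cornelissen et al., 2022) builds on quantum gradient estimation (Jordan, 2005; Gilyén et al., 2019). Sidford and Zhang (2023) made it unbiased and obtained $\widetilde O(\sqrt d\epsilon^{-3})$ queries for smooth objectives. Similar estimators have been applied to finite sums (Zhang et al., 2024), to problem (1.1) (Liu et al., 2024), and to heavy-tailed noise (Luo et al., 2026). Our analysis needs the estimation error to be Gaussian. We get this from a Gaussian input state, as in the Gaussian phase estimation of Chen et al. (2025).

**Nested estimators and thermostats.** Forming running sums from noisy sums over dyadic blocks is the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Tran and Cutkosky (2022) applied it to momentum. Zhou et al. (2018) refresh nested reference gradients at different rates and continue from the last iterate of an epoch of random length. Our epochs have both features. Partial momentum resampling (Horowitz, 1991), friction matched to gradient noise (Chen et al., 2014), and colored-noise thermostats (Ceriotti et al., 2009) are known in sampling. So is the use of relative entropy as a descent potential without convexity (Balasubramanian et al., 2022). The new step here is a tree estimator whose updates are exact Gibbs resampling steps.

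**Lower bounds.** We use a chain of hidden vectors (Carmon et al., 2020) and a hybrid argument (Garg et al., 2021; Zhang and Li, 2023). Those works need polynomially large dimension. Classical lower bounds for smooth functions are now known in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). We build our own chain because we also need a small global Lipschitz constant and affine dependence on the next hidden vector.

Table 1: Queries needed to find a $(\delta,\epsilon)$-stationary point, with $G=\Delta=1$ and $\delta\le1$.

| Access | Oracle | Reference | Queries |
|---|---|---|---|
| Classical | gradient | Cutkosky et al. (2023) | $O(\delta^{-1}\epsilon^{-3})$ |
| Classical | value | Kornowski and Shamir (2024) | $O(d\delta^{-1}\epsilon^{-3})$ |
| Quantum | value | Liu et al. (2024) | $\widetilde O(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ |
| Quantum | either | Theorem 5.3 | $\widetilde O(d^{1/2}\delta^{-1}\epsilon^{-2})$ |
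| Quantum | either | Theorem 5.4 | $O(\delta^{-1}\epsilon^{-3})$ |
| Quantum | both | Theorem 5.5 | $\widetilde\Omega(\delta^{-1}\epsilon^{-2}\min\{d^{1/2},\epsilon^{-1}\})$ |

## 3 Preliminaries

The objective $F$ is $G$-Lipschitz, and we are given a point $z_0$ with $F(z_0)-\inf F\le\Delta$. We assume $\epsilon\le G$, since otherwise every point is a solution.

**Definition 3.1** (Goldstein stationarity). Let $\partial_\delta F(x)$ be the convex hull of the Clarke subdifferentials $\partial F(y)$ over all $y$ with $\|y-x\|\le\delta$. This set is compact. The point $x$ is $(\delta,\epsilon)$-stationary if $\partial_\delta F(x)$ contains a vector of norm at most $\epsilon$.

**Definition 3.2** (Quantum oracles). A *value oracle* is a unitary that, controlled on $|x\rangle|\xi\rangle$, adds $f(x;\xi)$ to an answer register. Here each $f(\cdot;\xi)$ is $G$-Lipschitz and (1.1) holds. A *gradient oracle* adds a vector $g(x;\xi)$ instead, where $\|g(x;\xi)\|\le G$ and $\mathbb E_\xi g(x;\xi)=\nabla F(x)$ for almost every $x$. In both cases we also have a unitary that prepares a superposition over $\xi$ with the correct distribution. Each use of these unitaries or their inverses is one query.

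Operations and measurements that do not depend on the instance are free. Following Sidford and Zhang (2023) and Liu et al. (2024), we let registers hold real numbers exactly. Each of our queries is a superposition over finitely many points $x$. Our lower bound holds for any encoding of the answers.

**Definition 3.3** (Smoothed objective). Let $\Phi(x)=\mathbb E\,F(x+\delta Z/2)$ and $L=2G\sqrt d/\delta$.

The gradient of $\Phi$ is $L$-Lipschitz (Duchi et al., 2012). Moreover (Lin et al., 2022),
$$\nabla\Phi(x)=\mathbb E\,\nabla F(x+\delta Z/2)\in\partial_{\delta/2}F(x),\qquad \Phi(z_0)-\inf\Phi\le\Delta+G\delta.\tag{3.1}$$

## 4 The Proposed Algorithms

### 4.1 GaussMean: Estimating Gradients with Gaussian Error

QNM has one quantum subroutine. The rest of the algorithm is classical.

**Lemma 4.1.** Let $x_1,\dots,x_n\in\mathbb R^d$, $s>0$ and $0<\gamma\le1/2$. With either oracle, there is a procedure $\mathrm{GaussMean}(x_1,\dots,x_n;s)$ whose output is within TV distance $\gamma$ of
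$$\mathcal N\Big(\frac1n\sum_{i=1}^n\nabla\Phi(x_i),\ s^2I\Big).$$
It makes $O\big((1+G/s)\log^{3/2}((2+G/s)/\gamma)\big)$ queries.

We call GaussMean *ideal* if it samples this Gaussian exactly. By the lemma, a sum of $n$ gradients can be estimated with noise $G$ per coordinate at cost $\widetilde O(n)$. This noise does not grow with $n$, so we can afford to estimate past gradients again in longer and longer blocks.

### 4.2 One-epoch-QNM: Crossing One Ball

Algorithm 1 stores momenta $p^{(0)},\dots,p^{(K)}$. The iterate moves along $p^{(0)}$, and $p^{(l)}$ is refreshed every $2^l$ steps. A refresh takes the momentum one level up, subtracts an estimate of the gradients met since that level was last drawn, and shrinks the result slightly.

**Algorithm 1** One-epoch-QNM$(z)$

1. **Parameters:** depth $K$, length $T=2^K$, step size $\eta$, temperature $\tau$.
2. Draw $S$ uniformly from $\{0,\dots,T-1\}$, $x_0\sim\mathcal N(z,\tau I)$ and $p^{(K)}\sim\mathcal N(0,(K+1)\tau I)$. Call Refresh$(K)$.
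3. **for** $t=1,\dots,S$ **do**
4. $\quad x_t\leftarrow x_{t-1}+p^{(0)}$
5. $\quad$ Let $n=2^{r-1}$ be the largest power of two dividing $t$.
6. $\quad \hat g\leftarrow\mathrm{GaussMean}\big(x_{t-n+1},\dots,x_t;\ \sqrt{(r+1)\tau/r}\,/(\eta n)\big)$
7. $\quad p^{(r-1)}\leftarrow\frac r{r+1}\big(p^{(r)}-\eta n\hat g\big)$. Call Refresh$(r-1)$.
8. **end for**
9. $z'\leftarrow x_S-\eta T\cdot\mathrm{GaussMean}\big(x_S;\ \sqrt\tau/(\eta T)\big)$
10. **Output:** $z'$ and the path $x_0,\dots,x_S$.

**Function** Refresh$(k)$: for $l=k,k-1,\dots,1$, draw $p^{(l-1)}\sim\mathcal N\big(\frac l{l+1}p^{(l)},\ \frac l{l+1}\tau I\big)$.

We write $\ell=\sum_{t=1}^S\|x_t-x_{t-1}\|$ for the length of the path.

### 4.3 QNM: Finding Goldstein Stationary Points

A short path with a small average gradient certifies stationarity. Algorithm 2 runs epochs until it sees such a path.

**Algorithm 2** QNM$(z_0)$

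1. **for** $j=1,\dots,R$ **do**
2. $\quad$ **for** $u=1,\dots,U$ **do**
3. $\qquad(z_u;x_0,\dots,x_S)\leftarrow$ One-epoch-QNM$(z_{u-1})$
4. $\qquad$ **if** $S\ge1$, $\ell\le\delta/2$ and $\|\mathrm{GaussMean}(x_1,\dots,x_S;s_0)\|\le3\epsilon/4$ **then return** $\bar x=\frac1S\sum_{t=1}^Sx_t$
5. $\quad$ **end for**
6. **end for**
7. **return** $z_0$

## 5 Main Theory for Finding Goldstein Stationary Points

The following lemma is the core of the analysis. It says that an epoch with a long path or a large gradient sum must decrease $\Phi$.

**Lemma 5.1.** Suppose that GaussMean is ideal and $\eta LT\le1/16$. Define
$$\mathcal E=\eta\big(\Phi(z)-\mathbb E\Phi(z')\big)+(K+3)\tau d.$$
Then Algorithm 1 satisfies
$$\mathbb E\,\ell^2\le6T^2\mathcal E,\qquad \mathbb E\Big\|\eta\sum_{t=1}^S\nabla\Phi(x_t)\Big\|^2\le18(K+1)\mathcal E.\tag{5.1}$$

**Remark 5.2.** Each step adds noise of squared norm about $\tau d$ to the momentum. Adding up these variances would give an error term of order $T\tau d$, whereas the lemma has only $\tau d\log T$. The reason is the factor $r/(r+1)$ in Line 7. It makes every refresh preserve one fixed Gaussian law, so a refresh cannot increase relative entropy to that law. This argument uses the distribution of the estimation error as well as its variance.

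### 5.1 Upper Bounds

**Theorem 5.3.** Let $0<\zeta\le1/3$, and let $K$ be the least positive integer with $T=2^K\ge320\sqrt{(K+1)d}\,G/\epsilon$. Set
$$\eta=\frac{10\sqrt{K+1}\,\delta}{\epsilon T^2},\qquad \tau=\frac{\delta^2}{384(K+3)dT^2},\qquad U=\Big\lceil\frac{3840\sqrt{K+1}\,(\Delta+G\delta)}{\delta\epsilon}\Big\rceil,$$
$$R=\lceil\log(3/\zeta)\rceil,\qquad\gamma=\frac{\zeta}{3RU(T+1)},\qquad s_0=\frac{\epsilon}{4(\sqrt d+\sqrt{2\ln(1/\gamma)})}.$$
With either oracle, Algorithm 2 returns a $(\delta,\epsilon)$-stationary point with probability at least $1-\zeta$. Up to factors polylogarithmic in $1/\zeta$, the number of queries is
$$\widetilde O\Big(\frac{\sqrt d\,G(\Delta+G\delta)}{\delta\epsilon^2}\Big).\tag{5.2}$$

When $d>G^2/\epsilon^2$, the classical first-order rate is better than (5.2). Quantum value queries attain that rate too.

**Theorem 5.4.** With either oracle, $O\big(G^2(\Delta+G\delta)/(\delta\epsilon^3)\big)$ queries suffice to find a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.

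For the gradient oracle, Theorem 5.4 is the result of Cutkosky et al. (2023). Our addition is the reduction from values to gradients for arbitrary Lipschitz losses.

### 5.2 Lower Bound

**Theorem 5.5.** There are absolute constants $C,c>0$ such that the following holds. Let $\iota=\log(4+G/\epsilon+\Delta/(\delta\epsilon))$, and suppose that $\Delta\ge C\delta\epsilon$, $d\ge C\iota^2$ and $G\ge C\epsilon\iota^3$. Any quantum algorithm that finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance makes at least
$$\frac c{\iota^5}\cdot\frac{G\Delta}{\delta\epsilon^2}\min\Big\{\sqrt d,\ \frac G\epsilon\Big\}\tag{5.3}$$
queries in the worst case. This holds even if each query returns both $f(x;\xi)$ and $\nabla f(x;\xi)$, and $F$ is promised to have an $(\epsilon/\delta^2)$-Lipschitz Hessian.

**Remark 5.6.** If $\Delta\ge G\delta$, the three theorems give the complexity stated in the abstract. In particular, the exponents of $d$, $G$, $\Delta$, $\delta$ and $\epsilon$ in (5.2) are all optimal when $d\le G^2/\epsilon^2$.

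## 6 Main Theory with a Lipschitz Hessian

QNM returns the mean of the points in its certificate. If the Hessian is Lipschitz, the gradient at that mean is itself small.

**Theorem 6.1.** Suppose in addition that $\nabla^2F$ is $L_2$-Lipschitz. With either oracle, a point with $\|\nabla F(x)\|\le\epsilon$ can be found with probability at least $2/3$ using
$$\widetilde O\Big(\frac{\sqrt{dL_2}\,G\Delta}{\epsilon^{5/2}}+\frac{\sqrt d\,G^2}{\epsilon^2}\Big)$$
queries. If $d\le G^2/\epsilon^2$ and the hypotheses of Theorem 5.5 hold with $\delta=\sqrt{\epsilon/L_2}$, the first term is necessary up to logarithmic factors.

**Remark 6.2.** The individual losses need not be smooth. The classical rate in this setting is $O(\epsilon^{-7/2})$ (Cutkosky et al., 2023). Without mean-squared smoothness of the samples, the quantum bound of Sidford and Zhang (2023) is $\widetilde O(\sqrt d\epsilon^{-3})$. Their result assumes a Lipschitz gradient instead of a Lipschitz Hessian, and it allows noise that is only bounded in variance.

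## 7 Conclusions

We have determined the quantum query complexity of finding Goldstein stationary points of Lipschitz stochastic objectives, for both value and gradient oracles, up to logarithmic factors. Our bounds count queries rather than gates, and the upper bounds assume uniformly Lipschitz losses or uniformly bounded stochastic gradients. We do not know whether (5.2) holds under a second-moment assumption alone. Tight bounds for $\Delta\ll G\delta$ and for constant $d$ are also not covered here.

## A Proof of the Upper Bounds

Lemma 5.1 is proved in Appendix C and the supporting lemmas in Appendix D.

### A.1 Proof of Theorem 5.3

There are at most $RU(T+1)$ calls to GaussMean. Replacing them one at a time by ideal calls changes the law of the run by at most $\zeta/3$ in TV. We therefore analyze ideal calls, and imagine that all $RU$ epochs are executed even after a point is returned.

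The choice of $T$ gives $\eta LT=20\sqrt{(K+1)d}\,G/(\epsilon T)\le1/16$. Fix one pass of the outer loop and apply Lemma 5.1 to each epoch, conditionally on its starting point. The values of $\Phi$ telescope. By (3.1), the expectation of $\mathcal E$ at a uniformly random epoch is at most
$$\frac{\eta(\Delta+G\delta)}U+(K+3)\tau d\le\frac{\delta^2}{192T^2}.$$
For that epoch, (5.1) yields
$$\mathbb E\,\ell^2\le\frac{\delta^2}{32},\qquad\mathbb E\Big\|\sum_{t=1}^S\nabla\Phi(x_t)\Big\|^2\le\frac{3\epsilon^2T^2}{3200}.$$
By Markov's inequality, $\ell>\delta/2$ has probability at most $1/8$, and the gradient sum has norm above $\epsilon T/16$ with probability at most $1/4$. Also $\mathbb P(S<T/8)=1/8$. Hence, with probability at least $1/2$, the pass contains an epoch with
$$S\ge1,\qquad\ell\le\delta/2,\qquad\Big\|\frac1S\sum_{t=1}^S\nabla\Phi(x_t)\Big\|\le\epsilon/2.\tag{A.1}$$
The passes are independent, so some epoch satisfies (A.1) with probability at least $1-\zeta/3$.

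By Gaussian concentration, each estimate in Line 4 of Algorithm 2 has error at most $\epsilon/4$ except with probability $\gamma$. All of them are this accurate with probability at least $1-\zeta/3$. In that case an epoch satisfying (A.1) passes the test, and every epoch that passes the test satisfies
$$\max_{1\le t\le S}\|x_t-\bar x\|\le\delta/2,\qquad\Big\|\frac1S\sum_{t=1}^S\nabla\Phi(x_t)\Big\|\le\epsilon.\tag{A.2}$$
By (3.1), each $\nabla\Phi(x_t)$ then lies in the convex set $\partial_\delta F(\bar x)$. Thus $\bar x$ is $(\delta,\epsilon)$-stationary. The total failure probability is at most $\zeta$.

To count queries, note that
$$\frac{\eta G}{\sqrt\tau}=10\sqrt{384(K+3)}\cdot\frac{\sqrt{(K+1)d}\,G}{\epsilon T}\le\sqrt{K+3}.$$
By Lemma 4.1, Line 6 of Algorithm 1 costs $\widetilde O(n)$ queries on a block of length $n$. The block lengths over $t=1,\dots,T-1$ sum to $KT/2$. Line 9 and the test each cost $\widetilde O(T)$. Minimality of $K$ gives $T\le640\sqrt{Kd}\,G/\epsilon$ and $K=O(\log(2dG/\epsilon))$. The total is $\widetilde O(RUT)$, which is (5.2). $\square$

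### A.2 Proof of Theorem 5.4

**Lemma A.1** (Cutkosky et al., 2023). Let $\Psi$ be continuously differentiable with $\Psi(z_0)-\inf\Psi\le\Delta'$. Suppose that unbiased estimates of $\nabla\Psi$ with second moment at most $2G^2$ are available, and let $\epsilon\le G$. A classical algorithm uses $O(G^2\Delta'/(\delta\epsilon^3)+G^2/\epsilon^2)$ estimates and outputs $x$ with $\mathbb E\,\mathrm{dist}(0,\partial_\delta\Psi(x))\le\epsilon$.

**Lemma A.2.** For any $\gamma,h_0>0$ there is a random variable $h$, with finitely many values in $(0,h_0]$ and a law that does not depend on the instance, such that the following holds. Let $\Psi(x)=\mathbb E\,F(x+\delta Z/4+hN)$, where $N\sim\mathcal N(0,I)$. For every $x$, $O(1)$ value queries produce a vector within TV distance $\gamma$ of a random vector with mean $\nabla\Psi(x)$ and second moment at most $2G^2$.

*Proof of Theorem 5.4.* Choose $h_0$ so that $h_0\sqrt d\le\delta/4$ and $2G\,\mathbb P(h_0\|N\|>\delta/4)\le\epsilon/2$. Then $\Psi$ has gap at most $\Delta+G\delta$, and every $\nabla\Psi(y)$ is within $\epsilon/2$ of $\partial_{\delta/2}F(y)$. So a $(\delta/2,\epsilon/2)$-stationary point of $\Psi$ is a $(\delta,\epsilon)$-stationary point of $F$.

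Apply Lemma A.1 with parameters $(\delta/2,\epsilon/12)$. By Markov's inequality, it finds such a point with probability at least $5/6$. With a gradient oracle, use the estimates $g(x+\delta Z/4+hN;\xi)$. With a value oracle, use Lemma A.2, with $\gamma$ small enough that the TV errors sum to at most $1/6$. $\square$

### A.3 Proof of Theorem 6.1

Run QNM with $\delta=\sqrt{\epsilon/L_2}$ and accuracy $\epsilon/2$. On success, let $y=x_t+\delta Z/2$, with $t$ uniform on $\{1,\dots,S\}$. Then $\mathbb Ey=\bar x$. By (A.2), $\|y-\bar x\|\le\delta$ and $\|\mathbb E\nabla F(y)\|\le\epsilon/2$. The linear term in the Taylor expansion of $\nabla F$ at $\bar x$ has mean zero, so
$$\|\mathbb E\nabla F(y)-\nabla F(\bar x)\|\le L_2\delta^2/2=\epsilon/2.$$
This proves the upper bound. Every point with $\|\nabla F(x)\|\le\epsilon$ is $(\delta,\epsilon)$-stationary, so the lower bound follows from Theorem 5.5. $\square$

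## B Proof of the Lower Bound

The hard function hides a sequence of unit vectors, called keys. Each key can be learned only after the previous one, and learning it is a mean estimation problem. We arrange the keys in a binary tree so that they can share coordinates.

### B.1 The Hard Function

Take a complete binary tree with leaves at level $0$ and root at level $J$. Number its $N=2^{J+1}-1$ nodes in post-order. Node $a$ has a key $v_a\in\{\pm m^{-1/2}\}^m$.

The variable $x$ contains two blocks in $\mathbb R^m$ for each level. One is shared by all left children at that level, and the other by all right children. The root counts as a right child, and any remaining coordinates are unused.

Fix four infinitely differentiable functions on $\mathbb R$:

- $\chi_1$ is nonincreasing, equals $1$ up to $1/32$, and vanishes from $1/16$ on.
- $\chi_2$ is nonincreasing with values in $[0,1]$, is constant up to $1/64$, has slope $-1$ on $[1/32,1/16]$, and vanishes from $1/10$ on.
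- $\chi_3$ is nonincreasing, equals $1$ up to $2$, and vanishes from $3$ on.
- $\chi_4$ vanishes up to $1$, has slope in $[0,1]$, and has slope $1$ from $2$ on.

For a node $a$ at level $j$, let $u_a$ be its block divided by $2^j$. Define
$$\beta_a=\chi_1(\|u_a-v_a\|),\qquad\lambda_a=2^j\chi_2(\|u_a-v_a\|),$$
$$\phi_a=2^j\chi_3(\|u_a\|)\Big(8-\frac{\|u_a\|^2+1}2+\langle u_a,v_a\rangle\Big).\tag{B.1}$$
The last factor equals $8-\|u_a-v_a\|^2/2$, so $0\le\phi_a\le8\cdot2^j$. Let $Q$ be the sum of $2^j\chi_4(\|w\|/2^j)$ over all blocks $w$, where $j$ is the level of $w$.

Set $M_j=9(j+1)2^j$. For a leaf $a$, let $H_a=-\phi_a$. For a node $a$ at level $j\ge1$ with left child $l$ and right child $r$, let
$$H_a=(1-\beta_l)H_l+\beta_l\big(H_r-\beta_r\phi_a-M_{j-1}\big)-\lambda_l.\tag{B.2}$$
Finally, let $H=H_N+Q$. Since $2M_{j-1}+8\cdot2^j+2^{j-1}\le M_j$, induction gives $-M_j\le H_a\le0$ at level $j$. Consequently,
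$$H(0)-\inf H\le M_J,\qquad H_r-\beta_r\phi_a-M_{j-1}\le H_l.\tag{B.3}$$

**Lemma B.1.** If $\beta_N(x)<1$, then $\|\nabla H(x)\|\ge1/32$.

*Proof.* For a node $b$ with $\beta_b(x)<1$, we have $\|u_b-v_b\|>1/32$. Let $\partial_b$ denote the derivative at $x$ along the unit vector, supported on the block of $b$, with direction $v_b-u_b$. In this direction $\|u_b-v_b\|$ decreases. When $\|u_b\|\ge1$, we also have
$$\Big\langle\frac{u_b}{\|u_b\|},\frac{v_b-u_b}{\|v_b-u_b\|}\Big\rangle\le-\frac{\|u_b\|-1}{\|u_b\|+1}.$$
It follows that $\partial_b\beta_b$, $\partial_b\lambda_b$ and $\partial_b\phi_b$ are nonnegative, and that $\partial_bQ\le0$. If $\|u_b\|\le2$, then $\partial_b\phi_b=\|u_b-v_b\|>1/32$. Otherwise $\partial_bQ\le-1/3$. Therefore
$$\partial_b(Q-\phi_b)\le-1/32.\tag{B.4}$$
Also, $\partial_b\lambda_b=1$ whenever $0<\beta_b<1$.

We prove the following claim by induction on the level: if $\beta_a<1$, then some node $b$ in the subtree of $a$ has $\beta_b<1$ and $\partial_b(H_a+Q)\le-1/32$. For a leaf, this is (B.4). For an internal node there are four cases.

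1. *$\beta_l=0$.* Take $b$ from the claim for $l$. The derivatives $\partial_b\beta_l$ and $\partial_b\lambda_l$ are nonnegative if $b=l$ and zero otherwise. By (B.2) and (B.3), $\partial_bH_a\le\partial_bH_l$.
2. *$0<\beta_l<1$.* Take $b=l$. The function $H_l$ depends on the block of $l$ only through a nonpositive multiple of $\phi_l$, so $\partial_lH_l\le0$. The functions $H_r$, $\beta_r$ and $\phi_a$ do not depend on that block. By (B.3), $\partial_l(H_a+Q)\le-\partial_l\lambda_l=-1$.
3. *$\beta_l=1$ and $\beta_r<1$.* Take $b$ from the claim for $r$. Its block is neither that of $l$ nor that of $a$. Hence $\partial_bH_a=\partial_bH_r-\phi_a\partial_b\beta_r\le\partial_bH_r$.
4. *$\beta_l=\beta_r=1$.* Take $b=a$. Then $\partial_aH_a=-\partial_a\phi_a$, and (B.4) applies.

The claim for the root proves the lemma. $\square$

We now add noise. Let $n$ be odd, and let $\mathcal X$ be the set of matrices in $\{\pm1\}^{m\times n}$ whose row sums all lie in $\{\pm1\}$. Draw $X^1,\dots,X^N$ independently and uniformly from $\mathcal X$. For a uniform seed $\xi=(i,i')\in\{1,\dots,m\}\times\{1,\dots,n\}$, put
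$$B=n\sqrt m,\qquad\tilde v_a(\xi)=B\,X^a_{ii'}\,e_i,\qquad v_a=\mathbb E_\xi\tilde v_a(\xi).$$
Thus $\sqrt m\,v_a$ is the vector of row sums of $X^a$.

Define $\widetilde H(x;\xi)$ by replacing $v_a$ with $\tilde v_a(\xi)$ in every $\phi_a$ of (B.1), leaving $\beta_a$ and $\lambda_a$ unchanged. Since $H$ is jointly affine in the $\phi_a$, we have $\mathbb E_\xi\widetilde H(x;\xi)=H(x)$.

**Lemma B.2.** There is an absolute constant $C_1\ge1$ such that $\|\nabla^2H\|\le C_1$, $\|\nabla^3H\|\le C_1$, and $\|\nabla\widetilde H(\cdot;\xi)\|\le C_1B(J+1)^2$ for every $\xi$.

*Proof.* Each $\chi_i$ is constant near zero. Hence, at level $j$ and for $k\le3$, the $k$-th derivative of $\beta_a$ is $O(2^{-jk})$, and those of $\lambda_a$ and $\phi_a$ are $O(2^{j(1-k)})$. The constants do not depend on $m$.

Let $A_j^k$ be the supremum of $\|\nabla^kH_a\|$ over nodes at level $j$. Apply the Leibniz rule to (B.2). The terms in which all derivatives fall on $H_l$ or $H_r$ form a convex combination. Therefore
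$$A_j^k\le A_{j-1}^k+O\Big(2^{-j}\sum_{1\le i<k}A_{j-1}^i+(j+1)2^{j(1-k)}\Big).$$
This gives $A_j^1=O((j+1)^2)$, and then $A_j^2,A_j^3=O(1)$.

In the noisy function, $\phi_a$ has magnitude $O(B2^j)$ and gradient $O(B)$. By (B.2), the noisy $H_a$ has magnitude $O(B(j+1)2^j)$. Its gradient bound therefore increases by $O(B(j+1))$ at level $j$. Finally, $Q$ is a sum over disjoint blocks. Its gradient has norm at most $\sqrt{2J+2}$, and its second and third derivatives are $O(1)$. $\square$

Say that $x$ *touches* node $a$ if $\|u_a-v_a\|\le1/8$. Let $\widetilde H^{(k)}$ be obtained from $\widetilde H$ by setting $\beta_a=\lambda_a=0$ for all $a\ge k$.

**Lemma B.3.** If $x$ touches no node $a\ge k$, then $\widetilde H(\cdot;\xi)$ and $\widetilde H^{(k)}(\cdot;\xi)$ agree near $x$. The function $\widetilde H^{(k)}(\cdot;(i,i'))$ is determined by $X^1,\dots,X^{k-1}$ and the single entry $X^k_{ii'}$.

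*Proof.* The first statement follows from the supports of $\chi_1$ and $\chi_2$. For the second, expand (B.2). We claim that for $a>1$ the coefficient of $\phi_a$ contains the factor $\beta_{a-1}$. If $a$ is internal, then $a-1$ is its right child, which supplies this factor. If $a$ is a leaf, then $a-1$ is the left sibling at the last right turn on the path from the root to $a$, and that turn supplies it.

Thus no $\phi_a$ with $a>k$ occurs in $\widetilde H^{(k)}$. The matrix $X^k$ enters only through $\tilde v_k(\xi)$. $\square$

### B.2 Hardness of One Key

We use two published results. Write $\mathsf Q(\varphi)$ for the quantum query complexity of a partial Boolean function $\varphi$ with error $1/4$.

- If $n$ is odd and $\varphi$ decides whether $n$ signs sum to $+1$ or to $-1$, then $\mathsf Q(\varphi)=\Omega(n)$ (Nayak and Wu, 1999).
- Computing $m$ independent instances of $\varphi$ with worst-case success probability at least $(3/4)^{m/2}$ requires $\Omega(m\,\mathsf Q(\varphi))$ queries (Lee and Roland, 2013, Theorem 1.1).

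**Lemma B.4.** There is an absolute constant $c_0>0$ such that the following holds. Let $X$ be uniform on $\mathcal X$, with key $v$. If a quantum algorithm makes at most $c_0mn$ queries to entries of $X$ and outputs $u\in\mathbb R^m$, then $\mathbb P(\|u-v\|\le1/8)\le2^{-m/12}$.

*Proof.* Call this probability $\alpha$. On that event, the signs of $u$ and $v$ differ in at most $m/64$ coordinates. The binary entropy of $1/64$ is less than $0.117$, so there are at most $2^{0.117m}$ subsets of size at most $m/64$. Flipping the signs of $u$ on a uniformly random such subset recovers all row sums with probability at least $\alpha2^{-0.117m}$.

Permuting each row at random and multiplying it by a random sign turns any input into a uniform one. So the same success probability is attained on every input. For small enough $c_0$, the two cited results imply $\alpha2^{-0.117m}\le(3/4)^{m/2}\le2^{-0.207m}$. $\square$

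### B.3 Proof of Theorem 5.5

Let $b=64C_1\delta$, $z_0=0$ and $f(x;\xi)=128\epsilon b\,\widetilde H(x/b;\xi)$. Let $J$ be the largest integer with $128\epsilon bM_J\le\Delta$. For large $C$, we have $1\le J\le\iota-1$ and $N=\Omega(\Delta/(\delta\epsilon\iota))$. Put
$$B_0=\frac G{128C_1\epsilon\iota^2},\qquad m=\Big\lfloor\min\Big\{\frac d{2\iota},B_0^2\Big\}\Big\rfloor,$$
and let $n$ be the largest odd integer not exceeding $B_0/\sqrt m$. Then $2(J+1)m\le d$ and $B_0/3\le B\le B_0$. By taking $C$ large, we can make $m/\iota$ exceed any given constant.

By (B.3) and Lemma B.2, the gap is at most $\Delta$ and each $f(\cdot;\xi)$ is $G$-Lipschitz. The Hessian of $F$ has Lipschitz constant at most $128C_1\epsilon/b^2\le\epsilon/\delta^2$.

Suppose that $x/b$ does not touch the root. Lemma B.1 gives $\|\nabla F(x)\|\ge4\epsilon$. Lemma B.2 gives $\|\nabla F(y)-\nabla F(x)\|\le2\epsilon$ whenever $\|y-x\|\le\delta$. Hence $x$ is not $(\delta,\epsilon)$-stationary.

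Let $q=\lfloor c_0mn/2\rfloor$, and consider an algorithm with $Nq$ queries and all measurements deferred. Define a *truncated run* in which the $k$-th group of $q$ queries is answered using $\widetilde H^{(k)}$ in place of $\widetilde H$.

Fix a time in or at the end of group $k$, a node $a\ge k$, and all matrices other than $X^a$. By Lemma B.3, the state of the truncated run can be prepared with at most $2q$ queries to $X^a$. Indeed, none are needed if $a>k$. If $a=k$, each query in group $k$ needs one entry to be read and then uncomputed. By Lemma B.4 and a union bound, measuring the query point gives an $x$ for which $x/b$ touches some $a\ge k$ with probability at most $N2^{-m/12}$, averaged over the matrices.

The true and truncated oracles agree on all other query points. Replace the oracles one at a time and apply Jensen's inequality. The expected Euclidean distance between the two final states is then at most
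$$2Nq\sqrt{N2^{-m/12}}\le\frac1{10},$$
where we used $N\le2^\iota$, $q=O(4^\iota)$ and that $m/\iota$ is large.

By Lemma B.4, the rescaled output of the truncated run touches the root with probability at most $2^{-m/12}$. The true run therefore succeeds with probability at most $2^{-m/12}+1/5<2/3$, averaged over instances. So more than $Nq=\Omega(N\sqrt mB_0)$ queries are necessary, which gives (5.3). $\square$

## C Proof of Lemma 5.1

We first describe a process that uses exact gradients and produces the same iterates as Algorithm 1.

Let $\pi$ be the law of a Gaussian random walk $P=(P^{(0)},\dots,P^{(K)})$ with independent $\mathcal N(0,\tau I)$ increments, started from $P^{(-1)}=0$. Its density is proportional to $e^{-\mathcal K(P)/\tau}$, where
$$\mathcal K(P)=\frac12\sum_{l=0}^K\|P^{(l)}-P^{(l-1)}\|^2.$$
Under $\pi$, the conditional law of $P^{(l-1)}$ given $P^{(l)},\dots,P^{(K)}$ is
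$$\mathcal N\Big(\frac l{l+1}P^{(l)},\ \frac l{l+1}\tau I\Big).\tag{C.1}$$

Draw $x_0\sim\mathcal N(z,\tau I)$ and $P_0\sim\pi$ independently. For $t=1,\dots,T-1$, obtain $(x_t,P_t)$ in two steps.

- *Move.* Set $x_t=x_{t-1}+P_{t-1}^{(0)}$, and subtract $\eta\nabla\Phi(x_t)$ from every level of $P_{t-1}$.
- *Resample.* Let $2^{r-1}$ be the largest power of two dividing $t$, so that $r\le K$. Redraw levels $r-1,\dots,0$ in that order according to (C.1).

Let $S$ be independent and uniform on $\{0,\dots,T-1\}$.

**Lemma C.1.** The pair $(S,(x_0,\dots,x_S))$ has the same law in this process as in Algorithm 1 with ideal GaussMean.

*Proof.* We couple the two so that the stored $p^{(l)}$ always equals the value that level $l$ received when it was last drawn. This holds initially by (C.1).

Level $l$ is drawn exactly at the multiples of $2^l$. At time $t$, with $n=2^{r-1}$, level $r$ was therefore last drawn at time $t-n$. Its current value is
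$$p^{(r)}-\eta\sum_{i=t-n+1}^t\nabla\Phi(x_i).$$
The vector assigned in Line 7 is Gaussian, with mean $r/(r+1)$ times this value and covariance $\frac r{r+1}\tau I$. This is (C.1) for $l=r$. The call to Refresh samples the lower levels from (C.1). Level $0$ is drawn at every time, so the next iterates agree. $\square$

*Proof of Lemma 5.1.* We work with the exact-gradient process. All its variables have finite second moments because $\nabla\Phi$ is bounded. Let $\nu=\mathcal N(z,32\tau T^2I)\otimes\pi$, and define
$$D_t=\mathrm{KL}\big(\mathrm{Law}(x_t,P_t)\,\|\,\nu\big),\qquad\bar D=\frac1T\sum_{t=0}^{T-1}D_t,$$
$$W=\mathbb E\|P_S^{(0)}\|^2,\qquad\Gamma=\mathbb E\|\nabla\Phi(x_S)\|^2.$$
Initially, $D_0\le d\ln(\sqrt{32}\,T)\le(K+2)d$.

**Step 1: change of relative entropy.** The resampling step preserves $\nu$, so it does not increase relative entropy to $\nu$.

The move is a composition of two shears, hence a bijection that preserves Lebesgue measure. It leaves differential entropy unchanged, so it changes relative entropy by the expected change in $-\ln\nu$. Up to an additive constant,
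$$-\tau\ln\nu(x,P)=\frac{\|x-z\|^2}{64T^2}+\mathcal K(P).$$
All levels are shifted by the same vector, so only the term $l=0$ of $\mathcal K$ changes. Its change is
$$-\eta\langle\nabla\Phi(x_t),P_{t-1}^{(0)}\rangle+\frac{\eta^2}2\|\nabla\Phi(x_t)\|^2.$$
By $L$-smoothness, this is at most
$$\eta\big(\Phi(x_{t-1})-\Phi(x_t)\big)+\frac{\eta L}2\|P_{t-1}^{(0)}\|^2+\frac{\eta^2}2\|\nabla\Phi(x_t)\|^2.$$
Summing over the steps up to any time $t\le T-1$ gives
$$\tau D_t\le(K+2)\tau d+\frac{\mathbb E\|x_t-z\|^2}{64T^2}+\eta\,\mathbb E[\Phi(x_0)-\Phi(x_t)]+\frac{\eta LT}2W+\frac{\eta^2T}2\Gamma.\tag{C.2}$$
By Cauchy–Schwarz, $\mathbb E\|x_t-z\|^2\le2\tau d+2T^2W$. By smoothness, $\mathbb E\Phi(x_0)\le\Phi(z)+L\tau d/2$. Averaging (C.2) over $t$ and using $\eta LT\le1/16$, we get
$$\tau\bar D\le\Big(K+2+\frac1{16}\Big)\tau d+\frac W{16}+\eta\big(\Phi(z)-\mathbb E\Phi(x_S)\big)+\frac{\eta^2T}2\Gamma.\tag{C.3}$$

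**Step 2: the final gradient step.** Given $x_S$, Line 9 draws $z'\sim\mathcal N(x_S-\eta T\nabla\Phi(x_S),\tau I)$. Therefore
$$\mathbb E\Phi(z')\le\mathbb E\Phi(x_S)-\eta T\Gamma+\frac L2\big(\eta^2T^2\Gamma+\tau d\big)\le\mathbb E\Phi(x_S)-\frac{\eta T}2\Gamma+\frac{L\tau d}2.$$
Substituting this into (C.3) cancels the term with $\Gamma$:
$$\tau\bar D\le\Big(K+2+\frac3{32}\Big)\tau d+\frac W{16}+\eta\big(\Phi(z)-\mathbb E\Phi(z')\big).\tag{C.4}$$

**Step 3: from entropy to moments.** Under $\nu$, we have $P^{(l)}\sim\mathcal N(0,(l+1)\tau I)$, so
$$\mathbb E_\nu\exp\Big(\frac{\|P^{(l)}\|^2}{4(l+1)\tau}\Big)=2^{d/2}.$$
Apply the variational inequality $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^\psi$ at each time $t$ and average. With $M=4\tau\bar D+2\tau d$, this gives
$$\mathbb E\|P_S^{(l)}\|^2\le(l+1)M.\tag{C.5}$$
In particular, $W\le M$. Now (C.4) implies $3M/16\le\mathcal E$, and hence $M\le6\mathcal E$.

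By Cauchy–Schwarz, $\mathbb E\ell^2\le T^2W\le6T^2\mathcal E$. Level $K$ is never resampled, so $\eta\sum_{t=1}^S\nabla\Phi(x_t)=P_0^{(K)}-P_S^{(K)}$. By (C.5), the second moment of this vector is at most
$$2(K+1)\tau d+2(K+1)M\le3(K+1)M\le18(K+1)\mathcal E.\qquad\square$$

## D Proof of Supporting Lemmas

Both proofs use the following form of Jordan's Fourier readout. Fix $s>0$ and let $V\sim\mathcal N(0,I/(4s^2))$. Partition $\mathbb R^d$ into finitely many cells of positive probability, and write $[u]$ for a fixed representative of the cell containing $u$. By choosing the partition, we can make $\mathbb E\|V-[V]\|^2$ as small as we like.

**Lemma D.1.** There is a measurement, depending only on $s$ and the partition, with the following property. Let $\theta$ be a real function that is constant on cells, and let $\mu\in\mathbb R^d$. On the state
$$\sum_{A}\sqrt{\mathbb P(V\in A)}\,e^{i\theta(A)}|A\rangle,$$
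where $A$ ranges over cells, the outcome is within TV distance $\big(\mathbb E(\theta(V)-\langle\mu,V\rangle)^2\big)^{1/2}$ of $\mathcal N(\mu,s^2I)$.

*Proof.* Let $\psi$ be the square root of the density of $V$. Map $|A\rangle$ isometrically to the normalized restriction of $\psi$ to $A$, apply the Fourier transform, and measure. The isometry sends the given state to $\psi e^{i\theta}$. For the function $\psi(u)e^{i\langle\mu,u\rangle}$, the outcome has exactly the law $\mathcal N(\mu,s^2I)$. The TV distance between the two outcomes is at most the $L^2$ distance between the two functions, and $|e^{ia}-e^{ib}|\le|a-b|$. $\square$

### D.1 Proof of Lemma 4.1

We use the probability-to-phase conversion of Gilyén et al. (2019). Suppose that a unitary, controlled on $|A\rangle$, prepares a state in which a designated qubit equals $1$ with probability $w(A)$. Then $|A\rangle\mapsto e^{iw(A)}|A\rangle$ can be implemented to error $\gamma'$ with $O(\log(1/\gamma'))$ uses of that unitary and its inverse.

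Draw independent copies $Z_1,\dots,Z_M$ of $Z$ classically. Let $\omega=(i,j,\xi)$, where $i\le n$ and $j\le M$ are uniform, and put $y=x_i+\delta Z_j/2$. For a gradient oracle or a value oracle, respectively, define
$$Y(u,\omega)=\langle g(y;\xi),u\rangle\qquad\text{or}\qquad Y(u,\omega)=\frac{f(y+hu;\xi)-f(y-hu;\xi)}{2h}.$$
In both cases $Y(\cdot,\omega)$ is odd and $G$-Lipschitz. Put $\kappa=G/(2s)$. For each $\omega$, Gaussian concentration gives $\mathbb P(|Y(V,\omega)|>t)\le2e^{-t^2/(2\kappa^2)}$.

Let $b=\lceil\kappa\sqrt{2\ln(1+100\kappa^2/\gamma^2)}\rceil$, and let $\mathrm{clip}$ be projection onto $[-b,b]$. Define
$$\theta(u)=\mathbb E_\omega\,\mathrm{clip}\,Y([u],\omega),\qquad\mu=\frac1n\sum_{i=1}^n\nabla\Phi(x_i).$$
The difference $\theta(V)-\langle\mu,V\rangle$ is a sum of four errors. We bound each in $L^2$ over $V$ and $Z_1,\dots,Z_M$.

1. Replacing $[V]$ by $V$ contributes at most $G(\mathbb E\|V-[V]\|^2)^{1/2}$.
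2. Removing the clipping contributes at most $2\kappa e^{-b^2/(4\kappa^2)}\le\gamma/5$. This follows from Jensen's inequality and the bound $\mathbb E_V(|Y|-b)_+^2\le4\kappa^2e^{-b^2/(2\kappa^2)}$.
3. Replacing the average over $j$ by the expectation over $Z$ contributes at most $G(\mathbb E\|V\|^2/M)^{1/2}$.
4. For a gradient oracle, what remains is exactly $\langle\mu,V\rangle$. For a value oracle, it is an average of central differences of $\Phi$, with error at most $(Lh/2)(\mathbb E\|V\|^4)^{1/2}$.

Choose the partition, $M$ and $h$ so that each error is at most $\gamma/5$. These choices do not affect the number of queries.

With $O(1)$ queries, we can prepare a superposition over $\omega$, compute $Y$, and rotate a qubit so that $w=1/2+\theta/(2b)$. Applying the phase conversion $2b$ times, each with error $\gamma/(10b)$, implements $e^{i\theta}$ up to a global phase and error $\gamma/5$. This takes $O(b\log(b/\gamma))$ queries. Lemma D.1, averaged over $Z_1,\dots,Z_M$, completes the proof. $\square$

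### D.2 Proof of Lemma A.2

We use the fact that a Lipschitz function is close to linear at most scales, in the spirit of Dorronsoro (1985), and prove the estimate that we need.

Let $r=\delta/4$, and let $h$ be uniform on $\{2^{-j}h_1:1\le j\le M\}$, where $h_1\le h_0$. Draw $\xi$, $h$ and $y=x+rZ$ classically. Put
$$Y(u)=\frac{f(y+hu;\xi)-f(y-hu;\xi)}{2h},\qquad v=\mathbb E_N[N\,Y(N)].$$
Gaussian integration by parts gives $v=\mathbb E_N\nabla f(y+hN;\xi)$. Hence $\|v\|\le G$ and $\mathbb Ev=\nabla\Psi(x)$. With $s=G/\sqrt d$, a sample from $\mathcal N(v,s^2I)$ has the required mean and second moment.

Apply Lemma D.1 with $\theta(u)=Y(2s[u])/(2s)$. Computing this phase and uncomputing the function values takes four queries. The TV error is at most an arbitrarily small rounding term plus $(\mathbb E\varrho)^{1/2}/(2s)$, where
$$\varrho=\mathbb E_N\big(Y(N)-\langle v,N\rangle\big)^2=\min_{v'}\mathbb E_N\big(Y(N)-\langle v',N\rangle\big)^2.$$
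It remains to show that $\mathbb E\varrho/G^2$ can be made arbitrarily small, uniformly over instances and over $x$.

Fix $\xi$. Multiply $f(\cdot;\xi)-f(x;\xi)$ by a radial cutoff that equals one within distance $r(1+1/d)$ of $x$ and decreases linearly to zero at distance $r(1+2/d)$. The result $\tilde f$ is $(d+3)G$-Lipschitz. Its support has at most $e^2$ times the volume of a ball of radius $r$.

Define $\widetilde Y$ from $\tilde f$ in the same way as $Y$. Let $\tilde v_h$ be the gradient of the projection of $\tilde f$ onto frequencies $\|k\|\le1/h$. For fixed $N$, the function $y\mapsto\widetilde Y(N)-\langle\tilde v_h(y),N\rangle$ is obtained from $\tilde f$ by the Fourier multiplier
$$i\Big(\frac{\sin(h\langle k,N\rangle)}h-\langle k,N\rangle\mathbb 1\{h\|k\|\le1\}\Big).$$
Its expected squared modulus is at most $\frac{15}{36}h^4\|k\|^6$ if $h\|k\|\le1$, and at most $h^{-2}$ otherwise. Summed over the dyadic values of $h$, these bounds total at most $2\|k\|^2$. By Plancherel's theorem,
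$$\mathbb E_{h,y,N}\big(\widetilde Y(N)-\langle\tilde v_h(y),N\rangle\big)^2\le\frac{2e^2(d+3)^2G^2}M.$$
We have $Y(N)=\widetilde Y(N)$ whenever $h\|N\|\le r/d$. Otherwise they differ by at most $(d+4)G\|N\|$. Thus
$$\mathbb E\varrho\le\frac{4e^2(d+3)^2G^2}M+2(d+4)^2G^2\,\mathbb E\big[\|N\|^2\mathbb 1\{h_1\|N\|>r/d\}\big].$$
Taking $M$ large and $h_1$ small completes the proof. $\square$
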